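# On the Cost of Confidence Intervals for the Number of Local Optima: A Tight Exponent for Vertex Cover under the Hyperclique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence intervals of Eremeev and Reeves for the number $\nu$ of local optima are computed from $r$ restarts of local search. Their lower limits grow at most quadratically in $r$, and their upper limits assume equal basins of attraction. We ask how much better an arbitrary randomized algorithm can do on the vertex cover problem, if it has time $r|V|^{O(1)}$ and must be valid on all graphs. Under the hyperclique hypothesis, simply listing $r$ optima attains the best worst-case exponent. No lower limit is guaranteed to reach $r^{1+\varepsilon}$, even when $\nu$ is superpolynomial in $r$. No upper limit is guaranteed to be polynomial in $r$ when $\nu\le r^{1+\varepsilon}$, even if no basin is appreciably larger than the average. Under the same hypothesis, time $\nu^{1-\varepsilon}|V|^{O(1)}$ suffices neither to estimate $\log\nu$ within a constant factor nor to draw one nearly uniform optimum.

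## 1 Introduction

The number of local optima is one of the simplest descriptions of a fitness landscape, and a common way to learn about it is to restart a local search and watch for repetitions. Let $\nu$ be this number, and let $p_1,\dots,p_\nu$ be the probabilities with which a restart finds the individual optima. The landscape is *isotropic* if every $p_i$ equals $1/\nu$.

Eremeev and Reeves [1] derived confidence intervals for $\nu$ in the isotropic case, and proved that their lower limits based on the first repetition time are valid for every $p$. They also identified two weaknesses. The limits obtained from $r$ restarts grow at most as $r^2$, and the two-sided intervals can be far from the truth when isotropy fails. Further estimators are studied in [2, 3], and statistical obstacles to upper limits are described in [4].

Such obstacles concern methods that see only a sample. In combinatorial optimization the instance itself is available, and one might hope to remove both weaknesses by analysing it. We examine this possibility for one of the benchmarks of [1], the vertex cover problem (VCP) on a graph $G=(V,E)$ with the bit-flip neighbourhood. Its local optima are the complements of the maximal independent sets. These can be listed with polynomial delay [5], which makes the VCP a favourable case.

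By a *procedure* we mean any randomized algorithm that receives $G$ and a budget $r$ and stops within $r|V|^{O(1)}$ steps. This is enough time for $r$ restarts. A lower limit $\nu_1$ or an upper limit $\nu_2$ computed by a procedure is *valid* at level $\alpha\in(0,1)$ if, respectively,

$$P\{\nu_1>\nu(G)\}\le\alpha\qquad\text{or}\qquad P\{\nu_2<\nu(G)\}\le\alpha$$

for all $G$ and $r$. We call $G$ *$\eta$-isotropic* if $\max_i p_i\le(1+\eta)/\nu$ for steepest descent from a uniformly random start, under every tie-breaking rule. The vector $p$ is then within total variation distance $\eta$ of the isotropic one, although a small fraction of the optima may have tiny basins.

Our bounds are expressed through the following problem $\mathrm{HC}(h,k)$, where $k>h\ge2$ are constants. We are given a set $\Sigma$ of size $n$ and a table $A_\tau\subseteq\Sigma^\tau$ for each $h$-element set $\tau\subset\{1,\dots,k\}$. We must decide whether there is a *solution*, that is, an $X\in\Sigma^k$ with $X_\tau\in A_\tau$ for all $\tau$. This is the $k$-partite form of finding a $k$-clique in an $h$-uniform hypergraph. Let $t(h,k)$ be the infimum of those $t$ for which a bounded-error randomized algorithm solves it in time $O(n^t)$, and put

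$$\lambda=\sup_{h\ge2}\ \limsup_{k\to\infty}\ \frac{t(h,k)}{k}.$$

Exhaustive search gives $\lambda\le1$. The *hyperclique hypothesis* [6], in its randomized form, states that $t(h,k)=k$ whenever $k>h\ge3$. We need only its consequence $\lambda=1$. The assumption that ordinary $k$-clique has no exponent $o(k)$ already gives $\lambda>0$. Both assumptions are unproved, and we know of no refutation of either. We do not use the Exponential Time Hypothesis (ETH) or its strengthenings, since subexponential algorithms for 3-SAT have been reported (see [7]).

For $\lambda=1$ and any $\varepsilon,\eta>0$ we prove the following.

1. Every valid lower limit stays below $r^{1+\varepsilon}$, with probability almost $1-\alpha$ or more, on some graphs where $\nu$ is superpolynomial in $r$.
2. Every valid upper limit is superpolynomial in $r$, with probability almost $1-\alpha$ or more, on some $\eta$-isotropic graphs with $\nu\le r^{1+\varepsilon}$.
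3. No algorithm with running time $\nu^{1-\varepsilon}|V|^{O(1)}$ estimates $\log\nu$ within a constant factor on all graphs, or samples their optima nearly uniformly.

Listing matches all three exponents. If we assume only $\lambda>0$, the statements hold with $1/\lambda+\varepsilon$ in place of $1+\varepsilon$ and $\lambda-\varepsilon$ in place of $1-\varepsilon$. The reduction behind them is unconditional.

Goldberg, Gysel and Lapinskas [8] showed that counting maximal independent sets is as hard to approximate as #SAT, even in bipartite graphs. This concerns polynomial time and does not determine the dependence on $\nu$. Clinch et al. [9] give faster exponential-time approximation algorithms for the equivalent problem of counting maximal cliques, using the a priori bound $3^{|V|/3}$ rather than the actual count. Chalermsook et al. [10] proved under Gap-ETH that approximating the maximum clique essentially requires enumeration. To our knowledge, no earlier lower bound for estimating $\nu$ has the optimal exponent.

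The closest constructions are the gap reductions for parameterized clique, which use consistency graphs in the manner of [11]. We take from Lin [12] and Karthik and Khot [13] the idea of recovering a variable from two linear combinations whose coefficients differ in its position. Recovery by pairs of vertices is developed further in the preprints [14, 15], the second of which also enforces consistency by polynomial evaluations. Our consistency test uses the symmetric matrices of Blom [16], and the argument for it is familiar from verifiable secret sharing [17]. The clique reductions control the *size* of the cliques in a negative instance. The new requirement here is to keep their *number* down to $n^{k+o(k)}$, essentially the number of candidate solutions, in a graph with only $n^{o(k)}$ vertices.

Sect. 2 constructs the graphs, counts their optima and analyses their basins. Sect. 3 draws the consequences for confidence limits, point estimates and sampling. Sect. 4 discusses what remains open.

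## 2 Instances with Few or Very Many Optima

We begin by describing the landscape. As in [1], the cost of a set $C\subseteq V$ is $|C|$ plus $|V|$ times the number of uncovered edges. It is convenient to work with $I=V\setminus C$.

If a vertex has $j$ neighbours in $I$, deleting it from $I$ changes the cost by $1-j|V|$, and inserting it changes the cost by $j|V|-1$. For $|V|\ge3$, steepest descent therefore deletes a vertex of maximum degree in $G[I]$ for as long as $I$ contains an edge. After that it inserts vertices that have no neighbour in $I$. We identify the local optima with the maximal independent sets.

Throughout this section $k>h\ge2$ are fixed and $n$ is sufficiently large in terms of them. Logarithms written $\log$ are binary.

### 2.1 The Graph

Take an instance of $\mathrm{HC}(h,k)$ and put $m=\lceil\sqrt{k/h}\,\rceil$. Let $F$ be the smallest field of characteristic 2 for which

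$$N=|F|^{m(m+1)/2}\ge n .$$

Then $N=O(n)$. Enlarge $\Sigma$ to $N$ elements by adding values that occur in no table, which does not change the solutions. Identify $\Sigma$ with the vector space of symmetric $m\times m$ matrices over $F$. Set

$$d=\log N,\qquad q=\lfloor d^{1/k}\rfloor,\qquad w=2^{\lfloor d/q^{k-1}\rfloor}.$$

Since $q^k\le d$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have

$$2^{q^k}\le N,\qquad w^{q^{k-1}}\le N,\qquad w^{q^k}\ge N^{q/2}. \tag{1}$$

For large $n$ the field has at least $\max\{k,q^k\}$ elements. Choose distinct $c_1,\dots,c_k\in F$ and a set $Q\subseteq F$ of size $q$. The elements $s=(s_1,\dots,s_k)$ of $Q^k$ will be called *sites*. Assign distinct elements $\xi_s\in F$ to the sites and put $v_s=(1,\xi_s,\dots,\xi_s^{m-1})^{\top}$. Any $m$ or fewer of these vectors are linearly independent.

The vertices of a graph $G_0$ are all tuples $(s,f,Y,z)$ consisting of a site $s$ and

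$$f=(f_1,\dots,f_k)\in(F^m)^k,\qquad Y=(Y_0,\dots,Y_{h-1})\in\Sigma^h,\qquad z\in\{1,\dots,w\}.$$

Such a vertex *represents* $X\in\Sigma^k$ if

$$f_i=X_iv_s\quad(1\le i\le k), \tag{2}$$

$$Y_j=\sum_{i=1}^k s_ic_i^{\,j}X_i\quad(0\le j<h), \tag{3}$$

where $c_i^0=1$. The label $z$ is unrestricted and serves only to multiply the number of optima.

Distinct vertices with the same site are adjacent. Vertices $(s,f,Y,z)$ and $(s',f',Y',z')$ with $s\ne s'$ are *non-adjacent* exactly when the following three conditions hold.

- **(C1)** For all $i$, $\ v_{s'}^{\top}f_i=v_s^{\top}f'_i$.
- **(C2)** For all $j$, $\ Y_jv_{s'}=\sum_i s_ic_i^{\,j}f'_i\ $ and $\ Y'_jv_s=\sum_i s'_ic_i^{\,j}f_i$.
- **(C3)** If $\tau=\{i:s_i\ne s'_i\}$ has exactly $h$ elements, then $A_\tau$ contains the solution $(Z_i)_{i\in\tau}\in\Sigma^\tau$ of the system

$$\sum_{i\in\tau}(s_i-s'_i)c_i^{\,j}Z_i=Y_j-Y'_j\quad(0\le j<h). \tag{4}$$

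The coefficient matrix of (4) is a Vandermonde matrix times a nonsingular diagonal matrix, so the solution exists and is unique. All three conditions are symmetric in the two vertices.

We have $|F|^{mk}=N^{2k/(m+1)}$, $\ m\ge\sqrt{k/h}$ and $h+2\le2\sqrt{hk}$. Hence

$$|V(G_0)|=q^k\,|F|^{mk}\,N^h\,w\le N^{2k/(m+1)+h+2}\le N^{4\sqrt{hk}}. \tag{5}$$

Consider two vertices at different sites that represent the same $X$. They satisfy (C1) because each $X_i$ is symmetric, and (C2) by substitution. If their sites differ exactly on an $h$-element set $\tau$, the solution of (4) is $X_\tau$. We record the conclusion:

$(*)$ *Two vertices at different sites that represent $X$ are adjacent if and only if the sites differ exactly on an $h$-element set $\tau$ with $X_\tau\notin A_\tau$.*

### 2.2 The Number of Independent Sets

An independent set need not consist of representatives of a single $X$, and the exceptions could in principle dominate the count. The next proposition confines them to the $Y$-components of at most $m$ vertices.

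**Proposition 1.** *For every independent set $J$ of $G_0$ there is an $X\in\Sigma^k$ such that (2) holds for all vertices of $J$. If $|J|>m$, then all vertices of $J$ represent this $X$.*

*Proof.* The vertices of $J$ have distinct sites, so we may write $f^s$ and $Y^s$ for the components of the vertex at site $s$. Let $R$ be the set of these sites, and choose $R_0\subseteq R$ with $|R_0|=\min\{|R|,m\}$. Extend $\{v_s:s\in R_0\}$ to a basis of $F^m$.

For each $i$ define a symmetric bilinear form $\varphi_i$ on this basis as follows. For $s\in R_0$ and every basis vector $u$, put

$$\varphi_i(u,v_s)=\varphi_i(v_s,u)=u^{\top}f^s_i .$$

On pairs of added basis vectors put $\varphi_i=0$. A value is prescribed in two ways only for pairs $v_s,v_{s'}$ with distinct $s,s'\in R_0$, and there the prescriptions agree by (C1). Let $X_i$ be the matrix of $\varphi_i$ in the standard basis. It is symmetric, and $X_iv_s=f_i^s$ for $s\in R_0$.

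Suppose that $s'\in R\setminus R_0$. Then $|R_0|=m$, and (C1) gives, for every $s\in R_0$,

$$v_s^{\top}f_i^{s'}=v_{s'}^{\top}f_i^s=v_{s'}^{\top}X_iv_s=v_s^{\top}X_iv_{s'} .$$

These vectors $v_s$ form a basis, so $f_i^{s'}=X_iv_{s'}$. This proves (2) on all of $J$.

Finally let $|J|>m$ and $s\in R$. By (C2) and (2),

$$\Big(Y^s_j-\sum_i s_ic_i^{\,j}X_i\Big)v_{s'}=0\qquad\text{for all }s'\in R\setminus\{s\}.$$

There are at least $m$ such vectors $v_{s'}$, so they span $F^m$. The matrix in parentheses is therefore zero, which is (3). $\square$

Put $a=k+2+m(h+1)$. As $m\le2\sqrt{k/h}$ and $h+1\le3h/2$,

$$a\le k+3\sqrt{hk}+2. \tag{6}$$

**Proposition 2.** *If the instance has a solution, then $\nu(G_0)\ge N^{q/2}$. Otherwise $G_0$ has at most $N^a$ independent sets, maximal or not.*

*Proof.* Let $X$ be a solution. At each site choose a label, and take the vertex with this label that represents $X$. The resulting set is independent by $(*)$. It is maximal because it occupies every site. There are $w^{q^k}\ge N^{q/2}$ such sets.

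Now suppose that there is no solution. We count the independent sets $J$ in two groups, using the $X$ supplied by Prop. 1.

a) Let $|J|\le m$. Then $J$ is determined by $X$, its set of sites, and the components $Y,z$ at each of these sites. By (1), the number of possibilities is at most

$$N^k\cdot2^{q^k}\cdot(N^hw)^m\le N^{k+1+m(h+1)}=N^{a-1}.$$

b) Let $|J|>m$, so that all vertices of $J$ represent $X$. Since $X$ is not a solution, $X_\tau\notin A_\tau$ for some $\tau$. Take a permutation of $Q$ consisting of a single cycle, and apply it simultaneously to all coordinates in $\tau$. This divides $Q^k$ into $q^{k-1}$ orbits of size $q$. Any two distinct sites in one orbit differ exactly on $\tau$, so by $(*)$ the set $J$ occupies at most one site of each orbit. Thus $|J|\le q^{k-1}$.

In this case $J$ is determined by $X$, its sites and its labels. By (1), the number of possibilities is at most

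$$N^k\cdot2^{q^k}\cdot w^{q^{k-1}}\le N^{k+2}\le N^{a-1}.$$

The total is at most $2N^{a-1}\le N^a$. $\square$

### 2.3 The Basins of Attraction

To make the negative instances nearly isotropic, we add a family of optima that outnumbers those of $G_0$ and attracts almost every restart.

Put $W=|V(G_0)|$ and $\ell=(a+1)d$. Let $H$ be the disjoint union of $\ell$ copies of the complete bipartite graph $K_{W,W}$. An optimum of $H$ consists of one side of each copy, so $\nu(H)=2^\ell=N^{a+1}$. Let $G=G_0\vee H$ be the graph obtained by joining every vertex of $G_0$ to every vertex of $H$. An independent set of $G$ lies within one of the two parts, whence

$$\nu(G)=\nu(G_0)+2^\ell. \tag{7}$$

**Proposition 3.** *Under any tie-breaking rule, steepest descent from a uniformly random start reaches each optimum of $G$ with probability at most*

$$2^{-\ell}(1+W^{-1/2})^\ell+e^{-\ell W/4}.$$

*Proof.* By Hoeffding's inequality, except with probability at most $e^{-\ell W/4}$, the initial set $I$ contains more than $\ell W/2\ge2W$ vertices of $H$. Assume that it does.

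Each vertex of $G_0$ then has more than $2W$ neighbours in $I$, whereas a vertex of $H$ has only $2W$ neighbours in the whole graph. The descent therefore begins by deleting all vertices of $G_0$ from $I$. Every later deletion leaves a neighbour of the deleted vertex in $I$. So $I$ always meets $H$, and the descent ends at an optimum of $H$.

Suppose that in some copy of $K_{W,W}$ one side initially has strictly more elements of $I$ than the other. While the smaller side still meets $I$, its vertices have the larger degree in $G[I]$. Once it is exhausted, the vertices of the larger side have degree zero. No vertex of the larger side is ever deleted, and this side belongs to the final optimum.

A given optimum of $H$ can thus be reached only if, in every copy, its side starts with at least as many elements of $I$ as the opposite side. Under the uniform start these $\ell$ events are independent, and each has probability

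$$\frac12\left(1+\binom{2W}{W}4^{-W}\right)\le\frac12\left(1+W^{-1/2}\right).$$

Adding the probability of the exceptional event gives the bound. $\square$

We can now state the complete reduction. Write

$$M=n^{\lceil5\sqrt{hk}\,\rceil},\qquad U=n^kM,\qquad B=n^{\lfloor(\log n)^{1/k}/3\rfloor}.$$

Note that $B$ eventually exceeds every fixed power of $U$.

**Proposition 4.** *Fix $k>h\ge2$ and $\eta>0$. For all sufficiently large $n$, an instance of $\mathrm{HC}(h,k)$ can be transformed deterministically, in time $O(M^3)$, into a graph $G$ with at most $M$ vertices such that:*

a) *if there is no solution, then $\nu(G)\le U$ and $G$ is $\eta$-isotropic;*

b) *if there is a solution, then $\nu(G)\ge B$.*

*Proof.* We have $N=O(n)$ and $\ell=O(\log n)$. By (5), $|V(G)|=(2\ell+1)W\le M$ for large $n$. Each adjacency is decided by a constant number of field operations and at most one table look-up, which gives the time bound. By (6) and $2\sqrt{hk}>3$, for large $n$ we also have

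$$3\cdot2^\ell=3N^{a+1}\le U. \tag{8}$$

If there is no solution, Prop. 2 and (7) give $\nu(G)\le(1+1/N)2^\ell\le U$. Since $W\ge N^2$, the bound of Prop. 3 is $(1+o(1))2^{-\ell}$. Hence $\nu(G)\max_ip_i\le1+\eta$ for large $n$.

If there is a solution, then $\nu(G)\ge\nu(G_0)\ge N^{q/2}\ge B$ for large $n$. $\square$

## 3 Consequences for Estimating the Number of Optima

For fixed $h$ and large $k$, the exponent of $U$ is $k+o(k)$ and that of $M$ is $o(k)$. All the lower bounds below rest on this fact, in the following form.

**Proposition 5.** *For every $\gamma$ with $0\le\gamma<\lambda$ and every constant $C$, there are $k>h\ge2$ such that $\mathrm{HC}(h,k)$ has no bounded-error algorithm with running time $O(U^\gamma M^C)$.*

*Proof.* Choose $h$ and $\gamma'>\gamma$ such that $t(h,k)>\gamma'k$ for infinitely many $k$. The exponent of $n$ in $U^\gamma M^C$ is $\gamma k+(\gamma+C)\lceil5\sqrt{hk}\,\rceil$, which is less than $\gamma'k$ for all large $k$. $\square$

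### 3.1 Attainable Limits

For comparison we first recall what known methods achieve.

The algorithm of [5] lists all maximal independent sets of a graph with polynomial delay. Stopping it after $r+1$ outputs gives a procedure that finds $\nu$ exactly if $\nu\le r$, and otherwise proves that $\nu>r$. Running it to the end allows exact counting and nearly uniform sampling in time $\nu|V|^{O(1)}$.

Next let $T$ be the index of the first restart that repeats an optimum. By [1, Prop. 2], $P\{T>t\}$ is largest in the isotropic case, so on every instance

$$P\{T>t\}\le\exp\Big(-\tbinom t2\big/\nu\Big).$$

On an $\eta$-isotropic instance, a union bound over pairs of restarts also gives

$$P\{T\le t\}\le(1+\eta)\tbinom t2\big/\nu .$$

By the first inequality, $\binom{\min\{T-1,r\}}{2}/\ln(1/\alpha)$ is a valid lower limit. By the second, it is of order $r^2$ with high probability on $\eta$-isotropic instances with $\nu\gg r^2$. If $\eta$-isotropy is *promised*, then $(1+\eta)\binom T2/\alpha$ is an upper limit at level $\alpha$. It is typically of order $\nu$ and needs $O(\sqrt\nu)$ restarts.

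Thus listing has exponent 1 on all graphs, and repetitions have exponent 2 under a promise of near-isotropy.

### 3.2 Limits Valid on All Graphs

Our main result shows that, if $\lambda=1$, no exponent above 1 can be guaranteed without the promise.

**Proposition 6.** *Suppose that $\lambda>0$. Let $\theta>1/\lambda$, $\ \eta>0$ and $0<\alpha<\beta<1$.*

a) *For every lower limit $\nu_1$ valid at level $\alpha$, there are $c>0$ and pairs $(G,r)$ with arbitrarily large $r$ such that*

$$\nu(G)\ge r^{(\log r)^c}\qquad\text{and}\qquad P\{\nu_1\ge r^\theta\}<\beta .$$

b) *For every upper limit $\nu_2$ valid at level $\alpha$, there are $c>0$ and pairs $(G,r)$ with arbitrarily large $r$ such that $G$ is $\eta$-isotropic,*

$$\nu(G)\le r^\theta\qquad\text{and}\qquad P\{\nu_2<r^{(\log r)^c}\}<\beta .$$

*Under the hyperclique hypothesis both statements hold for every $\theta>1$.*

*Proof.* Let the procedure run in time $O(r|V|^C)$, where $C\ge3$. Choose a rational $\gamma$ with $1/\theta<\gamma<\lambda$, take $h,k$ from Prop. 5, and put $c=1/(2k)$.

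Given an instance of $\mathrm{HC}(h,k)$, build the graph $G$ of Prop. 4 and run the procedure with $r=\lceil U^\gamma\rceil$. This takes time $O(U^\gamma M^C)$. Since $\gamma\theta>1$ and $\log r=\Theta(\log n)$, for large $n$ we have

$$U<r^\theta\qquad\text{and}\qquad r^{(\log r)^c}\le B. \tag{9}$$

a) Suppose that the statement fails for this $c$. Then, for all large $r$, every graph with $\nu\ge r^{(\log r)^c}$ satisfies $P\{\nu_1\ge r^\theta\}\ge\beta$. Consider the event $\nu_1>U$. If the instance has a solution, its probability is at least $\beta$, by Prop. 4 and (9). If there is no solution, then $\nu(G)\le U$, and its probability is at most $\alpha$ by validity. A constant number of independent runs distinguishes the two cases with bounded error, contradicting Prop. 5.

b) Suppose that the statement fails for this $c$, and consider the event $\nu_2<B$. If there is no solution, then $G$ is $\eta$-isotropic and $\nu(G)\le U<r^\theta$. For large $n$ the event therefore has probability at least $\beta$, by (9). If there is a solution, then $\nu(G)\ge B$, and its probability is at most $\alpha$ by validity. Again this contradicts Prop. 5. $\square$

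The condition $\beta>\alpha$ cannot be dropped, because a procedure may announce any value with probability $\alpha$ and remain valid.

Part b) measures the cost of not knowing that a landscape is nearly isotropic. Take $\lambda=1$ and $\theta$ close to 1. On the graphs in question, $O(r^{\theta/2})$ restarts would locate $\nu$ within a constant factor if their $\eta$-isotropy were promised. Without that promise, the given procedure usually overestimates $\nu$ by a superpolynomial factor, although its budget is $r$.

### 3.3 Point Estimates and Isotropic Sampling

One might give up confidence statements and ask only for a rough estimate. Alternatively, one might replace local search by a sampler with nearly isotropic output, in order to apply the methods of [1] to it. Both approaches meet the same bound.

**Corollary 1.** *Let $0\le\gamma<\lambda$ and $A\ge1$ be constants. No randomized algorithm with running time $\nu^\gamma|V|^{O(1)}$ does either of the following on all graphs:*

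a) *output a number $\hat\nu$ with $\nu^{1/A}\le\hat\nu\le\nu^A$, with probability at least $2/3$;*

b) *output a local optimum whose distribution is within total variation distance $1/10$ of the uniform one.*

*Part a) also holds with $\nu$ replaced throughout by the number of all vertex covers. Under the hyperclique hypothesis these statements hold for every $\gamma\in[0,1)$.*

*Proof.* We may take $\gamma$ rational. Suppose that the running time is at most $\nu^\gamma|V|^C$, and take $h,k$ from Prop. 5 with $C+3$ in place of $C$. Given an instance of $\mathrm{HC}(h,k)$ with $n$ large, construct $G_0$ and $H$. Every run below is cut off after $\lceil U^\gamma M^C\rceil$ steps.

a) Run the algorithm on $G_0$. Answer "no solution" exactly when it stops in time with $\hat\nu\le U^A$. If there is no solution, then $\nu(G_0)\le N^a\le U$, so the answer is correct with probability at least $2/3$. If there is a solution, then $\nu(G_0)^{1/A}\ge B^{1/A}>U^A$, and again the answer is correct with probability at least $2/3$. This contradicts Prop. 5. Both bounds of Prop. 2 also apply to the number of all independent sets, which equals the number of vertex covers.

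b) We first note that $\nu(\Gamma)\le2\nu(\Gamma-v)$ for any graph $\Gamma$ and vertex $v$. Indeed, a maximal independent set avoiding $v$ is maximal in $\Gamma-v$. Those containing $v$ correspond to the maximal independent sets of the subgraph of $\Gamma-v$ induced by the non-neighbours of $v$. These extend to distinct maximal independent sets of $\Gamma-v$.

For $1\le j\le W$, let $G_j$ be the subgraph induced by the first $j$ vertices of $G_0$. Let $\pi_j$ be the probability that the sampler, run on $G_j\vee H$, stops in time with an optimum contained in $G_j$.

If there is no solution, then $\nu(G_j)\le N^a=2^\ell/N$ by Prop. 2. Thus $\pi_j\le1/N+1/10\le1/5$ for all $j$.

If there is a solution, then $\nu(G_1)=1$ and $\nu(G_W)\ge B>2^\ell$. By the observation above, some $j$ satisfies $2^\ell\le\nu(G_j)\le2\cdot2^\ell$. For this $j$ we have $\nu(G_j\vee H)\le U$ by (8), so the run is not cut off. At least half of the optima lie in $G_j$, and hence $\pi_j\ge1/2-1/10=2/5$.

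With $O(\log M)$ runs for each $j$ we can distinguish these cases with bounded error. The total time is $O(U^\gamma M^{C+3})$, contradicting Prop. 5. $\square$

## 4 Conclusions and Further Work

We asked whether access to the instance can remove the two weaknesses noted in [1]. For the VCP, under the hyperclique hypothesis, it cannot do so in the worst case. The best growth exponent that a valid lower limit can guarantee on all graphs is 1, so even quadratic growth depends on favourable instances. An upper limit that is valid on all graphs can cost essentially as much as listing the optima, even on nearly isotropic graphs. Under the weaker assumption $\lambda>0$, no guaranteed growth exponent can exceed $1/\lambda$.

These results are asymptotic and concern specially constructed graphs. They say nothing about particular benchmarks, sparse graphs or bipartite graphs.

Three questions remain open. First, our positive instances are only shown to have superpolynomially many optima, and we do not know whether the same exponent can be obtained when they have exponentially many. Second, our notion of near-isotropy bounds the basins only from above, and it would be interesting to prove Prop. 6 b) for exactly isotropic graphs. Finally, Prop. 6 a) does not exclude a valid lower limit that uses the graph to grow faster than $r^2$ on all isotropic instances.
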